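\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\mathbf{tr}}
\newcommand{\cond}{\operatorname{cond}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{A short proof of the performance bound for optimal feedback
control in unstable networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with many unstable modes and few actuators is expensive to
regulate. Summers and Ruths made this precise for diagonalizable linear
dynamics, with an exponential lower bound on the worst-case optimal quadratic
cost. We give a short proof of their theorem. In the norm defined by the cost
itself, the open-loop dynamics can stretch at most one direction per actuator,
and Hadamard's determinant inequality turns this observation into the bound.
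As in the original theorem, each actuator drives one node, the input weights
are one, and the state cost is detectable. If there are $m$ actuators and
$\bar n\ge1$ eigenvalues of modulus at least $\eta>1$, the proof gives a
worst-case cost of at least $\eta^{2\max\{1,\bar n/m\}}-1$, without
diagonalizability. Ring networks show that no larger bound depending only on
$\eta$, $\bar n$ and $m$ is valid.
\end{abstract}

\section{Introduction}
Large engineered networks are usually regulated through a small fraction of
their nodes. Whether such an architecture is practical depends on what the
regulation costs, so it is useful to know which costs are forced by the
dynamics, wherever the actuators are placed.

One line of research treats network controllability as a rank condition
\cite{liu}. A second measures it by the energy needed for open-loop state
transfer \cite{pzb,olshevsky}. Summers and Ruths \cite{sr} used the cost matrix
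$P$ of the linear quadratic regulator, and with Ganapathy they later extended
the analysis to robust control \cite{grs}. The main theorem of \cite{sr}
concerns a network with $m$ actuated nodes, unit input weights and a detectable
state cost. If the dynamics matrix $A$ is diagonalized by $V$ and has
$\bar n\ge1$ eigenvalues of modulus at least $\eta>1$, it states that
\begin{equation}\label{eq:sr}
\lambda_{\max}(P)\ \ge\ \cond^{-2}(V)\,\frac{\eta^2-1}{\eta^2}\,
\eta^{2(\bar n/m-1)} .
\end{equation}
The proof in \cite{sr} sends the state cost to zero, inverts the Riccati
recursion to obtain a Gramian for $A^{-1}$, and applies the Gramian estimate of
Pasqualetti, Zampieri and Bullo \cite[Theorem 3.1]{pzb}. It then sends the
horizon to infinity and restores the state cost by a comparison theorem.

The work closest to our argument comes from control under communication
constraints. Data-rate theorems compare the growth of volume on the unstable
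subspace with what a channel can compensate for \cite{tm,ne}, and we borrow
the idea of counting that volume. The same literature relates minimum-energy
stabilization to the product of the unstable eigenvalues \cite{elia,qgc},
through a determinant identity that we recall in Section III. Two other works
are related. Mullhaupt and Riedel \cite{mr} prove exponential ill-conditioning
of Gramians by counting dimensions in coordinates where the Gramian is the
identity, which resembles our choice of norm. Ran-Milo, Assos and Hazan
\cite{rah} use an inverse Gramian to obtain a bound, exponential in the number
of modes per input, on the dynamic range of stabilizing inputs for diagonal
systems with distinct real unstable eigenvalues.

Our main contribution is a direct proof of \eqref{eq:sr} in its full
generality. We measure volume with $P$ itself, so that a single time step
suffices. The only estimates used are the triangle, Cauchy--Schwarz and
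Hadamard inequalities. The argument also removes the diagonalizability
assumption and the factor $\cond^{-2}(V)$. We do not claim this improvement as
new in substance, since it can also be derived from the minimum-energy theory
just mentioned. In addition, we show that the same one-step estimate yields the
companion bound of \cite{sr} for stable networks with positive definite state
cost, and we give examples for which the unstable bound is sharp.

Section II sets up the regulator problem. The two bounds are proved in Section
III, the examples appear in Section IV, and Section V closes the paper.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the induced
matrix norm, and $\cond(V)=\|V\|\|V^{-1}\|\ge1$. An eigenvalue of $A$ of
largest modulus is denoted $\lambda_{\max}(A)$. For $M\succeq0$ we use the
seminorm $\|x\|_M=\|M^{1/2}x\|=(x^\top Mx)^{1/2}$.

\section{Preliminaries}
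A network with a set $S$ of $m\ge1$ actuators evolves according to
\[
x_{t+1}=Ax_t+B_Su_t,\qquad x_t\in\mathbf R^n,\quad u_t\in\mathbf R^m ,
\]
where $B_S$ has one column for each actuator. The cost of a trajectory is
$\sum_{t\ge0}(\|x_t\|_Q^2+\|u_t\|_{R_S}^2)$, with $Q\succeq0$ and
$R_S\succ0$. When the optimal cost is finite for every initial state, it equals
$x_0^\top Px_0$, where $P\succeq0$ solves the algebraic Riccati equation
\begin{equation}\label{eq:are}
P=Q+A^\top PA-A^\top PB_S(R_S+B_S^\top PB_S)^{-1}B_S^\top PA .
\end{equation}
Thus $\lambda_{\max}(P)$ is the worst cost over unit initial states.

We use \eqref{eq:are} in its usual closed-loop form. Put
$H=R_S+B_S^\top PB_S$, $K=H^{-1}B_S^\top PA$ and $F=A-B_SK$. Expanding and
using $B_S^\top PA=HK$ gives $K^\top R_SK+F^\top PF=A^\top PA-K^\top HK$, which
equals $P-Q$ by \eqref{eq:are}. Hence
\begin{equation}\label{eq:step}
\|x\|_P^2=\|x\|_Q^2+\|Kx\|_{R_S}^2+\|Fx\|_P^2
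\qquad\text{for all }x\in\mathbf R^n .
\end{equation}
In words, the cost from $x$ is the cost of the first step plus the cost from
the next state.

The pair $(A,Q^{1/2})$ is \emph{detectable} if $A^tx\to0$ whenever
$Q^{1/2}A^tx=0$ for all $t\ge0$. \emph{Hadamard's inequality} \cite{hj} says
that the volume of a parallelepiped is at most the product of its edge lengths:
if $L$ is a linear operator on an inner product space with orthonormal basis
$v_1,\dots,v_k$, then $|\det L|$ is at most the product of the lengths of
$Lv_1,\dots,Lv_k$.

\section{Bounds on the optimal feedback cost}
We first treat unstable networks, for which every actuator set of a given size
incurs a certain cost. We then treat stable networks, for which the costs of
different actuator sets are comparable.

\subsection{Cost bound for unstable networks}
As in \cite[Theorem 1]{sr}, each actuator in this subsection drives a single
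node and has unit weight.

\begin{theorem}\label{thm:unstable}
Let the columns of $B_S$ be $m\ge1$ distinct canonical unit vectors, let
$R_S=I$, let $(A,Q^{1/2})$ be detectable, and let $P\succeq0$ solve
\eqref{eq:are}. For $1<\eta\le|\lambda_{\max}(A)|$, let $\bar n$ be the number
of eigenvalues of $A$ of modulus at least $\eta$, counted with algebraic
multiplicity, and put $d=\min\{\bar n,m\}$. Then
\begin{equation}\label{eq:main}
\lambda_{\max}(P)\ \ge\ \eta^{2\bar n/d}-1\ \ge\
(\eta^2-1)\,\eta^{2(\bar n/m-1)} .
\end{equation}
In particular, \eqref{eq:sr} holds if $A$ is diagonalized by $V$.
\end{theorem}

\begin{proof}
Write $p=\lambda_{\max}(P)$. Since $A=F+B_SK$ and $\|B_S\|=1$, the triangle
inequality gives $\|Ax\|_P\le\|Fx\|_P+\sqrt p\,\|Kx\|$. By \eqref{eq:step},
$\|Fx\|_P^2+\|Kx\|^2\le\|x\|_P^2$. So, using Cauchy--Schwarz for the first
estimate,
\begin{equation}\label{eq:stretch}
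\|Ax\|_P\le\sqrt{1+p}\;\|x\|_P\ \text{ for all }x,
\qquad
\|Ax\|_P\le\|x\|_P\ \text{ if }Kx=0 .
\end{equation}

Let $E\subseteq\mathbf R^n$ be the $\bar n$-dimensional invariant subspace of
$A$ belonging to the eigenvalues of modulus at least $\eta$. Then $P$ defines
an inner product on $E$. Indeed, if $x\in E$ and $\|x\|_P=0$, then
$\|A^tx\|_Q\le\|A^tx\|_P=0$ for all $t\ge0$ by \eqref{eq:step} and
\eqref{eq:stretch}. Detectability gives $A^tx\to0$, and this forces $x=0$
because all eigenvalues of $A|_E$ lie outside the unit circle.

As $K$ has $m$ rows, $E\cap\ker K$ has codimension at most $d$ in $E$. Extend a
$P$-orthonormal basis of $E\cap\ker K$ to a $P$-orthonormal basis
$v_1,\dots,v_{\bar n}$ of $E$. Hadamard's inequality and \eqref{eq:stretch}
give
\[
\eta^{\bar n}\ \le\ |\det(A|_E)|\ \le\ \prod_{i=1}^{\bar n}\|Av_i\|_P
\ \le\ (1+p)^{d/2},
\]
which is the first inequality in \eqref{eq:main}.

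For the second, put $r=\bar n/d=\max\{1,\bar n/m\}$ and note that
$\eta^{2r}-1\ge\eta^{2r}-\eta^{2(r-1)}=(\eta^2-1)\eta^{2(r-1)}$. Dividing the
last expression in \eqref{eq:main} by $\eta^2\cond^2(V)\ge1$ gives
\eqref{eq:sr}.
\end{proof}

\textbf{Discussion.} The proof explains the exponent $\bar n/m$. Measured by
the cost, a state on which the controller is idle cannot grow in one step.
All the volume expansion of the $\bar n$ unstable modes must therefore come
from at most $m$ directions, and the stretch in each of these is limited by the
cost.

Theorem \ref{thm:unstable} also covers two variants of \eqref{eq:sr}. Counting
eigenvalues without multiplicity can only decrease the right side. Replacing
$\bar n/m$ by $\lceil\bar n/m\rceil$, as in the Gramian estimate of \cite{pzb},
increases it by less than the factor $\eta^2$ discarded in the last line of the
proof. Moreover, optimality was never used. Identity \eqref{eq:step} holds for
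the cost matrix of any feedback $u=-Kx$ whose cost is finite from every initial
state, and so the bound holds for that matrix too.

It is worth comparing the proof with the route through minimum-energy control.
Suppose that $Q=0$, that $(A,B_S)$ is controllable, and that \emph{every}
eigenvalue of $A$ lies outside the unit circle. The stabilizing solution $P_*$
of \eqref{eq:are} is then invertible and satisfies
$P_*=A^\top(P_*^{-1}+B_SB_S^\top)^{-1}A$. Taking determinants gives the
classical identity
\[
\det(I+B_S^\top P_*B_S)=(\det A)^2 ,
\]
a state-space counterpart of Bode's sensitivity integral (see \cite{elia,qgc}
for this circle of ideas). To deduce Theorem \ref{thm:unstable} from it, one
passes to the quotient system carrying the selected modes, constructs $P_*$ for
that system and shows that it is invertible, and then compares $P_*$ with $P$,
using the stability of the optimal closed loop. The proof above needs none of
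these steps. The estimates \eqref{eq:stretch} concern one vector at a time and
the given matrix $P$, so they restrict to any invariant subspace of $A$, even
one that $F$ does not preserve. For the same reason, singular $P$, Jordan
blocks and eigenvalues on the unit circle need no separate treatment.

\subsection{Cost bound for stable networks}
The second theorem of \cite{sr} adapts a sensor selection result of Zhang,
Ayoub and Sundaram \cite{zas}. We keep the plan of that proof, which bounds
$\tr(P)$ from both sides, but the estimate behind \eqref{eq:stretch} replaces
its appeal to a Riccati inequality of Komaroff \cite{komaroff}.

Here the actuators come from any finite set of input vectors, and the weights
$R_S\succ0$ are arbitrary. Among the $k$-element actuator sets, let
$P_{\rm worst}$ and $P_{\rm opt}$ be the cost matrices of largest and smallest
trace. Let $\beta$ be the maximum of $\lambda_{\max}(B_SR_S^{-1}B_S^\top)$ over
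$|S|\le k$.

\begin{theorem}\label{thm:stable}
Let $A$ be Schur stable, let $T$ be any invertible matrix with
$\|TAT^{-1}\|<1$, and put $\alpha_A=\cond^2(T)/(1-\|TAT^{-1}\|^2)$. If
$Q\succ0$ has smallest eigenvalue $q$, then
\[
\frac{\tr(P_{\rm worst})}{\tr(P_{\rm opt})}\ \le\
\frac{\alpha_A(1+\beta q)\,\tr(Q)}{q\,\tr(A^\top A)+(1+\beta q)\,\tr(Q)} .
\]
\end{theorem}

\begin{proof}
Let $P$ be the cost matrix of any $k$-element set $S$. By \eqref{eq:are},
$P\preceq Q+A^\top PA$. Iterating and using $A^t\to0$ gives
$P\preceq\sum_{t\ge0}(A^t)^\top QA^t$. Since
$\|A^t\|\le\cond(T)\|TAT^{-1}\|^t$, we obtain
\[
\tr(P)\le\tr(Q)\sum_{t\ge0}\|A^t\|^2\le\alpha_A\tr(Q).
\]
By \eqref{eq:step}, $P\succeq Q\succeq qI$, so $A=F+B_SK$ gives
$\|Ax\|\le q^{-1/2}\|Fx\|_P+\beta^{1/2}\|Kx\|_{R_S}$. Cauchy--Schwarz and
\eqref{eq:step} then give $\|Ax\|^2\le(q^{-1}+\beta)\,x^\top(P-Q)x$. Summing
over the canonical basis, we find
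\[
\tr(P)\ge\tr(Q)+\frac{q}{1+\beta q}\,\tr(A^\top A).
\]
Apply the upper bound to $P_{\rm worst}$ and the lower bound to $P_{\rm opt}$.
\end{proof}

\textbf{Discussion.} Theorem 2 of \cite{sr} follows by replacing
$\tr(A^\top A)$ with the square of the smallest singular value of $A$, which is
no larger.

\section{Extremal Examples}
We now show that the first inequality in \eqref{eq:main} is sharp for every
$\eta>1$, $\bar n\ge1$ and $m\ge1$.

Suppose first that $\bar n\ge m$. Take a directed ring on $n=\bar n$ nodes and
actuate any $m$ of them. Give weight $s=\eta^{n/m}$ to each edge entering an
actuated node and weight one to the other edges. If $\Pi$ is the cyclic
permutation matrix and $\Delta=B_SB_S^\top$ is the diagonal projection onto the
actuated nodes, then
\[
A=(I-\Delta+s\Delta)\,\Pi .
\]
The characteristic polynomial of $A$ is $z^n-s^m=z^n-\eta^n$, so $A$ has $n$
distinct eigenvalues, all of modulus $\eta$. For any $p>s^2-1$, put
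\[
Q=p\Big(1-\frac{s^2}{1+p}\Big)\Pi^\top\Delta\Pi\ \succeq\ 0 .
\]
With $P=pI$ and $R_S=I$, the right side of \eqref{eq:are} is
\[
Q+A^\top\Big(pI-\frac{p^2}{1+p}\Delta\Big)A
=Q+p\,\Pi^\top\Big(I-\Delta+\frac{s^2}{1+p}\Delta\Big)\Pi=pI .
\]
The dynamics carry each coordinate around the whole ring, and at least one node
is actuated and at least one is penalized. Hence $(A,B_S)$ is controllable and
$(A,Q^{1/2})$ is observable. Under these conditions \eqref{eq:are} has only one
positive semidefinite solution \cite{lr}, so $pI$ is the optimal cost matrix.
As $p$ decreases to $s^2-1=\eta^{2\bar n/m}-1$, the cost approaches the bound.

If $\bar n<m$, take the fully actuated ring on $\bar n$ nodes, for which
$s=\eta$. Add $m-\bar n$ isolated actuated nodes with self-weight $1/2$ and no
state cost. Detectability is preserved, the optimal cost matrix is
$\operatorname{diag}(pI,0)$, and $p$ can be arbitrarily close to $\eta^2-1$.

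\section{Conclusions}
The exponential cost bound of Summers and Ruths follows from the one-step cost
identity and Hadamard's inequality, once lengths on the unstable subspace are
measured by the cost matrix. Under the hypotheses of Theorem
\ref{thm:unstable}, the resulting bound is the best possible in terms of
$\eta$, $\bar n$ and $m$. A stronger bound must therefore use more information
about the network, such as the clustering of its eigenvalues \cite{olshevsky},
the positions of the actuators, or the size of the state cost.

\begin{thebibliography}{99}

\bibitem{liu}
Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Controllability of complex
networks,'' \emph{Nature}, vol.~473, pp.~167--173, 2011.

\bibitem{pzb}
F.~Pasqualetti, S.~Zampieri, and F.~Bullo, ``Controllability metrics,
limitations and algorithms for complex networks,'' \emph{IEEE Transactions on
Control of Network Systems}, vol.~1, no.~1, pp.~40--52, 2014.

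\bibitem{olshevsky}
A.~Olshevsky, ``Eigenvalue clustering, control energy, and logarithmic
capacity,'' \emph{Systems \& Control Letters}, vol.~96, pp.~45--50, 2016.

\bibitem{sr}
T.~Summers and J.~Ruths, ``Performance bounds for optimal feedback control in
networks,'' in \emph{American Control Conference}, 2018. arXiv:1707.04528.

\bibitem{grs}
K.~Ganapathy, J.~Ruths, and T.~Summers, ``Performance bounds for optimal and
robust feedback control in networks,'' \emph{IEEE Transactions on Control of
Network Systems}, vol.~8, 2021.

\bibitem{tm}
S.~Tatikonda and S.~Mitter, ``Control under communication constraints,''
\emph{IEEE Transactions on Automatic Control}, vol.~49, no.~7,
pp.~1056--1068, 2004.

\bibitem{ne}
G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with
finite feedback data rates,'' \emph{SIAM Journal on Control and Optimization},
vol.~43, no.~2, pp.~413--436, 2004.

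\bibitem{elia}
N.~Elia, ``When Bode meets Shannon: Control-oriented feedback communication
schemes,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, no.~9,
pp.~1477--1488, 2004.

\bibitem{qgc}
L.~Qiu, G.~Gu, and W.~Chen, ``Stabilization of networked multi-input systems
with channel resource allocation,'' \emph{IEEE Transactions on Automatic
Control}, vol.~58, no.~3, pp.~554--568, 2013.

\bibitem{mr}
A.~Mullhaupt and K.~Riedel, ``Exponential condition number of solutions of the
discrete Lyapunov equation,'' \emph{IEEE Transactions on Signal Processing},
vol.~52, 2004. arXiv:1803.04046.

\bibitem{rah}
Y.~Ran-Milo, A.~Assos, and E.~Hazan, ``A memory efficient unified algorithm for
online learning of linear dynamical systems,'' arXiv:2607.02050, 2026,
Section~5.1.

\bibitem{hj}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}. Cambridge University
Press, 1985.

\bibitem{zas}
H.~Zhang, R.~Ayoub, and S.~Sundaram, ``Sensor selection for Kalman filtering of
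linear dynamical systems: Complexity, limitations and greedy algorithms,''
\emph{Automatica}, vol.~78, pp.~202--210, 2017.

\bibitem{komaroff}
N.~Komaroff, ``Iterative matrix bounds and computational solutions to the
discrete algebraic Riccati equation,'' \emph{IEEE Transactions on Automatic
Control}, vol.~39, no.~8, pp.~1676--1678, 1994.

\bibitem{lr}
P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations}. Clarendon
Press, 1995.

\end{thebibliography}

\end{document}
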